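# Chasing Geodesically Convex Functions over Symmetric Spaces and Negatively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex function chasing, a learner pays for convex losses and for moving between decisions, and competes with the best trajectory in hindsight. The optimal competitive ratio in $\mathbb R^d$ is $\Theta(d)$. We give a deterministic algorithm with a finite ratio on every symmetric Hadamard manifold, with no bound on the diameter, the horizon or the losses. The ratio is $O(d\,r^{3/2})$ on an irreducible space of dimension $d$ and rank $r$, and $O(n^{7/2})$ on $n\times n$ positive definite matrices. The same algorithm is $O(d)$-competitive under pinched negative curvature with bounded curvature derivative. The Euclidean lower bound transfers to all these spaces, so the optimal ratio is $\Theta(d)$ on irreducible spaces of bounded rank and in the pinched case.

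## 1. Introduction

We consider online problems with cost
$$
\operatorname{cost}(x_1,\dots,x_T)=\sum_{t=1}^T\big[\rho(x_{t-1},x_t)+f_t(x_t)\big],\tag{1}
$$
where $\rho$ is the distance on a Riemannian manifold $\mathcal M$, the start $x_0$ is given, and each $f_t:\mathcal M\to[0,\infty)$ is geodesically convex. The learner chooses $x_t$ after seeing $f_1,\dots,f_t$. Write $\mathrm{OPT}$ for the minimum of (1). An algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}$ on every sequence.

This problem, also called smoothed online convex optimization, models tracking a changing parameter when updates are costly. Such parameters often live in curved spaces. Examples are covariance matrices (Wiesel, 2012), hyperbolic embeddings (Nickel & Kiela, 2017), and embeddings in product and Siegel spaces (Gu et al., 2019; López et al., 2021).

Friedman & Linial (1993) introduced convex chasing to understand how geometry governs competitiveness, and conjectured that a finite ratio exists in $\mathbb R^d$. Bubeck et al. (2019) proved this, and the optimal order is now known to be $d$ (Argue et al., 2020; Sellke, 2020; Christianson, 2026). To our knowledge, no published result answers the same question on the curved spaces above.

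The obstacle is that the optimal Euclidean algorithms average minimizers under random linear perturbations. An irreducible curved symmetric space has no nonconstant affine functions. Working in a tangent space instead distorts both convexity and distance, by amounts that grow with the diameter.

**Contributions.** We identify a geometric condition, with a parameter $\gamma\in(0,1]$, under which a single deterministic algorithm is $O(d/\gamma)$-competitive. We verify it for all symmetric Hadamard manifolds, for pinched negatively curved manifolds of bounded geometry, and for their products.

| Space | Upper bound | Lower bound |
|---|---|---|
| Irreducible symmetric space of rank $r$ | $O(d\,r^{3/2})$ | $\Omega(d)$ |
| $n\times n$ positive definite matrices | $O(n^{7/2})$ | $\Omega(n^2)$ |
| Any Euclidean factor times $q\ge1$ hyperbolic spaces of equal curvature | $O(d\sqrt q)$ | $\Omega(d)$ |
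| Curvature in $[-1,-\gamma^2]$, curvature derivative at most $1$ | $O(d/\gamma)$ | $\Omega(d)$ |

The main tool is a comparison inequality for a soft minimum of the work function. It treats local and large-scale geometry in one estimate, so the dimension is paid for only once.

## 2. Preliminaries

Throughout, $d=\dim\mathcal M\ge2$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

### 2.1 Riemannian Geometry

The following facts are standard (Bridson & Haefliger, 1999; Petersen, 2006; Helgason, 1978).

**Hadamard manifolds.** These are complete, simply connected manifolds of nonpositive sectional curvature. Each $\exp_y$ is a diffeomorphism whose differential does not shrink vectors, and $\nabla^2\frac12\rho(a,\cdot)^2\succeq I$. If the curvature is at most $-\gamma^2$, then away from $a$ the function $\rho(a,\cdot)$ satisfies $\nabla^2\rho\succeq\gamma(I-\nabla\rho\otimes\nabla\rho)$.

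**Volume.** Suppose the curvature lies in $[-1,0]$. The polar volume density $\mathcal A(t)$ along a ray satisfies $(\log\mathcal A)'\le(d-1)\coth t$. A ball of radius $R$ has volume between $v_dR^d$ and $v_de^{dR}$, where $v_d$ is the volume of the Euclidean unit ball.

**Symmetric spaces.** A symmetric Hadamard manifold is a product of a Euclidean space and irreducible symmetric spaces of noncompact type. Its curvature tensor $\mathrm{Rm}$ is parallel. Its *rank* is the dimension of a maximal flat. Positive definite matrices always carry the affine-invariant metric.

### 2.2 Function Classes

**Convexity.** A function is *convex* if it is convex along every geodesic. On a Hadamard manifold, $\rho$ is jointly convex. Hence $x\mapsto\inf_y\{f(y)+\lambda\rho(x,y)\}$, when finite, is convex and $\lambda$-Lipschitz for every convex $f$.

**Work functions.** Set $W_0=\rho(x_0,\cdot)$ and
$$
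W_t(x)=\min_y\{W_{t-1}(y)+f_t(y)+\rho(y,x)\}.
$$
These functions are convex and $1$-Lipschitz, and $\min W_T=\mathrm{OPT}$. A minimizer of $W_T$ lies within $\mathrm{OPT}$ of $x_0$. It follows that
$$
W_{t-1}\le W_t\le W_{t-1}+f_t,\qquad W_T\le W_0+2\,\mathrm{OPT}.\tag{2}
$$

## 3. Algorithms and Theory

Competitive ratios do not change when the metric is rescaled, so the unit bounds below are a normalization.

**Assumption 3.1 (Bounded geometry).** $\mathcal M$ is a Hadamard manifold with curvature in $[-1,0]$, and $|\nabla\mathrm{Rm}|\le1$ on unit vectors.

**Assumption 3.2 (Radial coordinates).** There are $\gamma\in(0,1]$, an integer $k\le d$, a smooth $1$-Lipschitz map $z:\mathcal M\to\mathbb R^k$ and a unit vector $\nu\in\mathbb R^k$ such that:

1. $\langle\tau,z\rangle$ is convex whenever $|\tau-\nu|\le\gamma$.
2. For all $x,y$ with geodesic midpoint $o$,
$$
\rho(x,y)\le 11\Big(1+|z(x)-z(y)|+\gamma^{-1}\big\langle\nu,\,z(x)+z(y)-2z(o)\big\rangle\Big).
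$$

The second condition says that along a long geodesic, either $z$ changes substantially or $\langle\nu,z\rangle$ has a large convexity gap. In negative curvature, $z$ is a smoothed distance from $x_0$. For positive definite matrices, it is a smoothed vector of sorted log-eigenvalues relative to $x_0$.

### 3.1 Soft Minima

Fix
$$
b=300d,\qquad \delta=\frac1{32b},\qquad \epsilon=\frac{\delta\gamma}{22},\qquad \beta=\frac b\gamma,\qquad \tilde\beta=(1-\delta)\beta .
$$
For $m\in\{1,3\}$, define $\theta_m$ by $\theta_m(0)=\theta_m'(0)=0$ and $\theta_m''(t)=\min\{1,e^{m-t}\}$. Then $\theta_m(t)=t^2/2$ on $[0,m]$, the derivative $\theta_m'$ increases to $m+1$, and $t-\frac12\le\theta_1(t)\le\theta_3(t)$. Put
$$
E_mV(a)=\min_y\{V(y)+\gamma\,\theta_m(\rho(a,y))\},\qquad Z_m(V,\lambda)=\int_{\mathcal M}e^{-\lambda E_mV(a)}\,da .
$$
We call a minimizing $y$ a *leader* of $a$.

Let $\mathcal T$ and $\tilde{\mathcal T}$ be the closed balls about $\nu$ of radii $\gamma/4$ and $(1+4\delta)\gamma/4$. With uniform expectations, define
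$$
S(U)=-\frac1\beta\,\mathbb E_{\tau\in\mathcal T}\log Z_1\big(U+\langle\tau,z\rangle,\beta\big),\qquad
\tilde S(U)=-\frac1{\tilde\beta}\,\mathbb E_{\tau\in\tilde{\mathcal T}}\log Z_3\big(U+\langle\tau,z\rangle,\tilde\beta\big).
$$
Both functionals are concave and nondecreasing in $U$, and commute with adding constants (Lemma A.1). Our first result says that subtracting a convex function of small slope cannot make the soft minimum much more sensitive.

**Theorem 3.3.** Suppose Assumptions 3.1 and 3.2 hold. Let $U\le U'$ be convex, with $U-8\rho(x_0,\cdot)$ bounded below. For every convex $\epsilon$-Lipschitz function $\phi$,
$$
S(U'-\phi)-S(U-\phi)\le C\big[\tilde S(U')-\tilde S(U)\big].
$$

*Proof.* See Appendix B. ∎

### 3.2 The Soft Work Function Algorithm

Let $\mathcal F$ be the set of convex $\epsilon$-Lipschitz functions vanishing at $x_0$. An element of $\mathcal F$ plays the role of $\epsilon$ times the unknown future cost, as a function of position. The algorithm guards against the worst such element.

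> **Algorithm 1: Soft work function algorithm**
>
> **Input:** $x_0$, and $(z,\nu,\gamma)$ from Assumption 3.2.
>
> **For** $t=1,2,\dots$:
> 1. Observe $f_t$ and form $W_t$.
> 2. Set $\Phi_t(x)=\max_{\phi\in\mathcal F}\{\phi(x)+S(8W_t-\phi)\}$.
> 3. Play $x_t\in\arg\min_x\{\rho(x_{t-1},x)+f_t(x)+\Phi_t(x)/\epsilon\}$.

**Theorem 3.4.** Under Assumptions 3.1 and 3.2, Algorithm 1 is $O(d/\gamma)$-competitive.

*Proof.* See Appendix C.1. ∎

**Remark 3.5.** The same ratio holds for chasing closed convex sets $K_t$. Run the algorithm on $f_t=2\rho(\cdot,K_t)$ and play the projection of $x_t$ onto $K_t$. By the triangle inequality, the resulting movement is at most (1).

**Remark 3.6.** Suppose the losses are $G$-Lipschitz and the learner must predict before seeing them. As in Bubeck et al. (2019), run the algorithm on $f_t/G$ and predict $x_{t-1}$. For every comparator sequence with $y_0=x_0$,
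$$
\sum_tf_t(x_{t-1})\le O(d/\gamma)\sum_t\big[f_t(y_t)+G\rho(y_{t-1},y_t)\big].
$$

### 3.3 Guarantees on Specific Manifolds

**Theorem 3.7.** Let $\mathcal M=\mathbb R^{d_0}\times\mathcal M_1\times\dots\times\mathcal M_q$, with $d_0\ge0$ and $q\ge1$. Suppose each $\mathcal M_i$ satisfies Assumption 3.1 and is of one of two kinds:

- It has dimension at least $2$ and curvature at most $-\gamma_i^2<0$.
- It is an irreducible symmetric space of noncompact type. In this case set $\gamma_i=\max_{|u|=1}\min_{\alpha>0}\langle\alpha,u\rangle>0$, where $\alpha$ ranges over the positive roots.

Then $\mathcal M$ satisfies Assumptions 3.1 and 3.2 with $\gamma=(\sum_i\gamma_i^{-2})^{-1/2}$.

*Proof.* See Appendices D.1 and D.2. ∎

**Corollary 3.8.** Every symmetric Hadamard manifold admits a finite competitive ratio. The ratio is $O(d\,r^{3/2})$ on an irreducible space of rank $r$, even after adding a Euclidean factor (counted in $d$). On $n\times n$ positive definite matrices it is $O(n^{7/2})$.

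*Proof.* See Appendix D.3. ∎

For the lower bound we use the theorem of Christianson (2026): for every norm on $\mathbb R^d$, every online algorithm for chasing convex bodies has competitive ratio $\Omega(d)$.

**Theorem 3.9.** On every $d$-dimensional Hadamard manifold, every deterministic algorithm for (1) has ratio $\Omega(d)$. Hence the optimal ratio in Theorem 3.7 is $\Theta(d)$ whenever $\gamma$ is bounded away from zero.

*Proof.* See Appendix C.2. ∎

## 4. Related Work

**Convex chasing.** The Steiner point was introduced for nested requests by Bubeck et al. (2020). Argue et al. (2020) and Sellke (2020) extended it to general requests. Sellke's analysis is the closest to ours, and we borrow its idea of averaging perturbed minima of the work function. Its movement bound uses the divergence theorem in a normed space, which Theorem 3.3 replaces. Bubeck et al. (2021) treat arbitrary metric spaces, but only for a restricted class of well-sharpened losses.

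**Riemannian online learning.** Zhang & Sra (2016) gave first-order rates for geodesically convex optimization. Wang et al. (2023) studied static regret, and Hu et al. (2023) studied dynamic regret. These bounds depend on a diameter and do not give a competitive ratio for (1).

**Techniques.** Our soft minima combine exponential weights with perturbed leaders (Kalai & Vempala, 2005). Multiplicative comparison of leader distributions appears in Abernethy et al. (2019), and algorithms defined by minimax potentials appear in Rakhlin et al. (2012). The change of variables in Lemma B.1 comes from the Alexandrov–Bakelman–Pucci method on manifolds (Cabré, 1997) and from optimal transport (Cordero-Erausquin et al., 2001). The vector-valued distance is classical; see Kapovich et al. (2009).

## 5. Discussion

Geodesically convex functions can be chased competitively on every symmetric Hadamard manifold. On irreducible spaces of bounded rank, and under fixed pinching with bounded geometry, curvature costs only a constant factor over Euclidean space.

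In growing rank our bounds do not match: a factor $n^{3/2}$ remains for positive definite matrices. Algorithm 1 optimizes over an infinite-dimensional class, and we claim no bound on its running time. We also make no claim for Hadamard manifolds that lack radial coordinates.

## References

- Abernethy, J., Jung, Y. H., Lee, C., McMillan, A., and Tewari, A. Online learning via the differential privacy lens. *NeurIPS*, 2019.
- Argue, C. J., Gupta, A., Guruganesh, G., and Tang, Z. Chasing convex bodies with linear competitive ratio. *SODA*, 2020.
- Bridson, M. and Haefliger, A. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- Bubeck, S., Lee, Y. T., Li, Y., and Sellke, M. Competitively chasing convex bodies. *STOC*, 2019.
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- Bubeck, S., Rabani, Y., and Sellke, M. Online multiserver convex chasing and optimization. *SODA*, 2021.
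- Cabré, X. Nondivergent elliptic equations on manifolds with nonnegative curvature. *Comm. Pure Appl. Math.*, 1997.
- Christianson, N. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
- Cordero-Erausquin, D., McCann, R., and Schmuckenschläger, M. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 2001.
- Fan, K. Minimax theorems. *PNAS*, 1953.
- Friedman, J. and Linial, N. On convex body chasing. *Discrete Comput. Geom.*, 1993.
- Greene, R. E. and Wu, H. $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. *Ann. Sci. ENS*, 1979.
- Gu, A., Sala, F., Gunel, B., and Ré, C. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.
- Helgason, S. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- Hu, Z., Wang, G., and Abernethy, J. Minimizing dynamic regret on geodesic metric spaces. *COLT*, 2023.
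- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *JCSS*, 2005.
- Kapovich, M., Leeb, B., and Millson, J. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. *J. Differential Geom.*, 2009.
- López, F., Pozzetti, B., Trettel, S., Strube, M., and Wienhard, A. Symmetric spaces for graph embeddings: a Finsler–Riemannian approach. *ICML*, 2021.
- Nickel, M. and Kiela, D. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.
- Petersen, P. *Riemannian Geometry*. Springer, 2006.
- Rakhlin, A., Shamir, O., and Sridharan, K. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
- Sellke, M. Chasing convex bodies optimally. *SODA*, 2020.
- Wang, X., Tu, Z., Hong, Y., Wu, Y., and Shi, G. Online optimization over Riemannian manifolds. *JMLR*, 2023.
- Wiesel, A. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 2012.
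- Zhang, H. and Sra, S. First-order methods for geodesically convex optimization. *COLT*, 2016.

---

## Appendix A. Useful Results

### A.1 Basic Properties of the Soft Minima

For $\tau\in\tilde{\mathcal T}$ and any $a$, the *perturbation* $y\mapsto\langle\tau,z(y)\rangle+\gamma\theta_m(\rho(a,y))$ is $6$-Lipschitz.

**Lemma A.1.** On continuous functions $U\ge7\rho(x_0,\cdot)-c$, the functionals $S$ and $\tilde S$ are finite, concave and nondecreasing, and commute with adding constants. All leaders lie within $U(x_0)+c$ of $x_0$. For fixed $c$, both functionals are continuous under locally uniform convergence.

*Proof.* A leader $y$ satisfies $U(y)\le U(x_0)+6\rho(x_0,y)$, which gives the radius bound. Since $\theta_m(t)\ge t-\frac12$, each envelope is at least $\gamma\rho(x_0,\cdot)$ minus a constant. The volume bound then makes $Z_m$ finite for $\lambda\ge\beta/2$.

The maps $V\mapsto E_mV(a)$ and $E\mapsto-\lambda^{-1}\log\int e^{-\lambda E}$ are concave and nondecreasing, and commute with constants. So does their composition. It is therefore $1$-Lipschitz in the supremum norm on any ball containing all leaders, which gives continuity. ∎

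### A.2 Minimax and Smoothing

**Lemma A.2 (Fan, 1953).** Let $P$ be a compact convex subset of a Hausdorff topological vector space. Let $F:\mathcal M\times P\to\mathbb R$ be geodesically convex in its first argument, and concave and continuous in its second. Then $\inf_{\mathcal M}\max_PF=\max_P\inf_{\mathcal M}F$.

Fan's theorem needs no linear structure on $\mathcal M$. It asks that for $x,y\in\mathcal M$ and $s\in[0,1]$, some point $o$ satisfy $F(o,\cdot)\le(1-s)F(x,\cdot)+sF(y,\cdot)$. The geodesic from $x$ to $y$ supplies this point.

**Lemma A.3 (Greene & Wu, 1979).** The sum of a convex function and a smooth function with positive definite Hessian can be approximated uniformly on $\mathcal M$ by smooth convex functions.

### A.3 Regularity of the Exponential Map

Fix $y\in\mathcal M$. For $g\in T_y\mathcal M$, let $j(g)$ be the Jacobian determinant of $\exp_y$ at $g$. Let $Q(g)$ be the Hessian at $y$ of $\frac12\rho(\exp_yg,\cdot)^2$.

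**Lemma A.4.** Under Assumption 3.1, for $|g|,|g'|\le3$,
$$
\|Q(g)-Q(g')\|\le C|g-g'|,\qquad|\log j(g)-\log j(g')|\le Cd\,|g-g'|.
$$

*Proof.* The sectional curvature bounds give $|\mathrm{Rm}|\le C$ on unit vectors. In a parallel frame along $c(s)=\exp_y(sg)$, $s\in[0,1]$, write the Jacobi equation as $Y''=R_g(s)Y$. Then $\|R_g(s)\|\le C$.

Vary $g$ in a unit direction. The variation field $Y$ is a Jacobi field with $|Y|,|Y'|\le C$. If $X$ is a parallel unit field with fixed initial value, its covariant variation vanishes at $s=0$ and has $s$-derivative $\pm\mathrm{Rm}(\dot c,Y)X$. This variation is thus at most $C$. Together with $|\nabla\mathrm{Rm}|\le1$, this shows that $R_g(s)$ is $C$-Lipschitz in $g$ in operator norm.

Let $A_0,A_1$ be the matrix solutions with initial data $(I,0)$ and $(0,I)$, evaluated at $s=1$. By Grönwall's inequality, both are bounded by $C$ and $C$-Lipschitz in $g$. Nonpositive curvature gives $\|A_1^{-1}\|\le1$. The claims follow from $Q(g)=A_1^{-1}A_0$ and $j(g)=\det A_1$. ∎

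## Appendix B. Analysis of the Soft Minima

### B.1 Overview

The derivative of a soft minimum is a probability distribution over leaders. We show that the leader density of $S$ at $U-\phi$ is pointwise at most a constant times that of $\tilde S$ at $U$.

Each density is an average of a Jacobian factor times a normalized exponential weight. Section B.2 compares the Jacobian factors using Assumption 3.1. Section B.3 supplies the estimates for the weights using Assumption 3.2.

### B.2 Local Analysis

Fix $y$, a vector $g\in T_y\mathcal M$ with $|g|<m+1$, and a symmetric operator $H$ on $T_y\mathcal M$. Let $t$ solve $\theta_m'(t)=|g|$, and set $a_m(g)=\exp_y(tg/|g|)$, with $a_m(0)=y$.

Let $j_m(g)$ be the Jacobian determinant of $a_m$, and let $Q_m(g)$ be the Hessian at $y$ of $\theta_m(\rho(a_m(g),\cdot))$. Define
$$
D_m(g,H,\lambda)=e^{-\lambda\gamma\theta_m(t)}\,j_m(g)\,{\det}_+\big(H+Q_m(g)\big),
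$$
and put $D_m=0$ when $|g|\ge m+1$. Here $\det_+$ is the determinant on positive semidefinite operators and zero elsewhere. It is monotone for $\preceq$. When $|g|\le m$, we have $j_m=j$ and $Q_m=Q$.

**Lemma B.1.** Let $V=U+\langle\tau,z\rangle$, where $U$ is smooth and as in Lemma A.1, and $\tau\in\tilde{\mathcal T}$. Almost every $a$ has a unique leader $y(a)$. For continuous $h\ge0$,
$$
\int h(y(a))\,e^{-\lambda E_mV(a)}\,da\le\int h\,e^{-\lambda V}D_m\big(\nabla V/\gamma,\nabla^2V/\gamma,\lambda\big)\,dy,
$$
with equality if $V$ is convex.

*Proof.* The envelope is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, its gradient equals $\gamma\nabla_a\theta_m(\rho(a,y))$ for every leader $y$. This determines $y$, because $\theta_m'$ is strictly increasing.

The first-order condition for a leader is
$$
\nabla V(y)/\gamma=-\nabla_y\theta_m(\rho(a,y)),
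$$
or equivalently $a=\Xi(y):=a_m(\nabla V(y)/\gamma)$. The map $\Xi$ is $C^1$ on the open set $\{|\nabla V|<(m+1)\gamma\}$. Differentiating the first-order condition gives
$$
|\det D\Xi|=j_m(g)\,\big|\det\big(\nabla^2V/\gamma+Q_m(g)\big)\big|,\qquad g=\nabla V/\gamma.
$$
At a leader, the operator on the right is positive semidefinite. Apply the area formula on the set of points $y$ that are leaders of $\Xi(y)$. If $V$ is convex, this set is the whole domain of $\Xi$. ∎

**Lemma B.2.** If $|g-g'|\le2\delta$, $H'\succeq0$ and $H\preceq(1+\delta)H'$, then
$$
D_1(g,H,\beta)\le C\,D_3(g',H',\tilde\beta).
$$

*Proof.* We may assume $s:=|g|<2$. We first show that
$$
D_1(g,H,\beta)\le e\,D_3(g,H,\beta).\tag{3}
$$
The two quantities $D_1$ and $D_3$ coincide if $s\le1$. Otherwise let $\theta_1'(t)=s$, so that $t\ge s$. The points $a_3(g)$ and $a_1(g)$ lie on one ray from $y$, at distances $s$ and $t$. We compare the three factors.

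*Hessians.* We have $\rho(a_1(g),\cdot)\le\rho(a_3(g),\cdot)+t-s$, with equality at $y$. The Hessians of these distance functions at $y$ are therefore ordered. Since $\theta_1'(t)=\theta_3'(s)$ and $\theta_1''(t)\le1$, it follows that $Q_1(g)\preceq Q_3(g)$.

*Jacobians.* In polar coordinates,
$$
\frac{j_1(g)}{j_3(g)}=\frac1{\theta_1''(t)}\,\frac{\mathcal A(t)}{\mathcal A(s)}\le e^{t-1}e^{2d(t-s)}\le e^{1+(2d+1)(t-s)}.
$$

*Exponential factors.* Since $\theta_1'\ge1$ on $[1,t]$,
$$
\theta_1(t)-\frac{s^2}2=\int_1^t\theta_1'\,(1-\theta_1'')\ge\int_1^t(1-\theta_1'')=t-s.
$$
As $\beta\gamma=b\ge2d+1$, these three estimates prove (3).

Now $|g|,|g'|\le3$, where $\theta_3$ is quadratic. We have
$$
e^{-b|g|^2/2}\le e^{6b\delta}\,e^{-\tilde\beta\gamma|g'|^2/2}.
$$
Lemma A.4 gives $j(g)\le e^{Cd\delta}j(g')$. Because $Q(g')\succeq I$, it also gives
$$
H+Q(g)\preceq(1+C\delta)\big(H'+Q(g')\big).
$$
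Take determinants, and use that $b\delta$ and $d\delta$ are at most $1$. ∎

### B.3 Global Analysis

In this subsection $U$ is convex and $U-8\rho(x_0,\cdot)$ is bounded below. For $\tau\in\tilde{\mathcal T}$, set
$$
B_\tau=U+\langle\tau,z\rangle-\min\big(U+\langle\tau,z\rangle\big)\ge0.
$$
Let $o$ be the point at fraction $s$ of the geodesic from $x$ to $y$, and let $\Delta=(1-s)z(x)+sz(y)-z(o)$. Assumption 3.2(1) gives $\langle\nu,\Delta\rangle\ge\gamma|\Delta|$. Since $|\tau-\nu|\le\gamma/2$ and $U$ is convex,
$$
\frac\gamma2|\Delta|\le\frac12\langle\nu,\Delta\rangle\le\langle\tau,\Delta\rangle\le(1-s)B_\tau(x)+sB_\tau(y).\tag{4}
$$
Taking $s=\frac12$ and using Assumption 3.2(2), we obtain
$$
\rho(x,y)\le11\Big(1+|z(x)-z(y)|+\frac2\gamma\big[B_\tau(x)+B_\tau(y)\big]\Big).\tag{5}
$$

The next lemma replaces the supporting hyperplane of a Euclidean convex function.

**Lemma B.3.** Let $\phi$ be convex and $\epsilon$-Lipschitz, let $y\in\mathcal M$, and let $\tau_0\in\tilde{\mathcal T}$. There is $\tau_1$ with $|\tau_1-\nu|\le\gamma$ such that, for all $x$,
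$$
\phi(y)-\phi(x)\le\delta\big[U(x)-U(y)+\langle\tau_1,z(x)-z(y)\rangle\big]+2\delta B_{\tau_0}(y)+\delta\gamma .
$$

*Proof.* For $|u|\le\gamma/2$, put
$$
F(x,u)=\phi(x)-\phi(y)+\delta B_{\tau_0}(x)+\delta\langle u,z(x)-z(y)\rangle.
$$
This is affine in $u$. It is convex in $x$ because $|\tau_0+u-\nu|\le\gamma$. By (5) and $\epsilon=\delta\gamma/22$, every $x$ satisfies
$$
\max_uF(x,u)\ge-\epsilon\rho(x,y)+\delta B_{\tau_0}(x)+\frac{\delta\gamma}2|z(x)-z(y)|\ge-\delta B_{\tau_0}(y)-\delta\gamma.
$$
By Lemma A.2, one $u$ achieves this lower bound for all $x$. Set $\tau_1=\tau_0+u$, and substitute
$$
B_{\tau_0}(x)=B_{\tau_0}(y)+U(x)-U(y)+\langle\tau_0,z(x)-z(y)\rangle.\qquad∎
$$

The normalizing integral is stable under a small change of temperature, however long the sublevel sets of $B_\tau$ are.

**Lemma B.4.** For $\tau\in\tilde{\mathcal T}$, we have $Z_3(B_\tau,(1-\delta)\beta)\le e\,Z_3(B_\tau,(1+\delta)\beta)$.

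*Proof.* Write $B=B_\tau$, and let $x_\star$ minimize $B$. In the compact set $\{B\le\gamma\}$, choose a maximal family of points at pairwise distance at least $2$. Call it the net, and let $N$ be its size. The open unit balls about its points are disjoint, and $E_3B\le3\gamma/2$ on them. Hence
$$
Z_3(B,2\beta)\ge Nv_de^{-3b}.\tag{6}
$$

Let $\ell\ge1$ be an integer and suppose $B(x)\le\ell\gamma$. Let $\hat x$ be the point at fraction $1/\ell$ from $x_\star$ to $x$. Then $B(\hat x)\le\gamma$, so $\hat x$ lies within $2$ of a net point. By (4),
$$
\big|(1-1/\ell)z(x_\star)+z(x)/\ell-z(\hat x)\big|\le2.
$$
If two such points $x,x'$ lead to the same net point, then $|z(\hat x)-z(\hat x')|\le4$. Therefore $|z(x)-z(x')|\le8\ell$, and (5) gives $\rho(x,x')\le143\ell$.

If $E_3B(a)\le\ell\gamma$, then $a$ lies within $\ell+\frac12$ of $\{B\le\ell\gamma\}$. Thus $\{E_3B\le\ell\gamma\}$ is covered by $N$ balls of radius $145\ell$. Since $b/2=150d$,
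$$
Z_3(B,\beta/2)\le Nv_d\sum_{\ell\ge1}e^{145d\ell-b(\ell-1)/2}\le Nv_de^{b/2}.\tag{7}
$$

The function $\Lambda(s)=\log Z_3(B,s\beta)$ is convex and nonincreasing. By (6) and (7), $\Lambda(\frac12)-\Lambda(2)\le4b$. Comparing secant slopes gives
$$
\Lambda(1-\delta)-\Lambda(1+\delta)\le2\delta\cdot\frac{\Lambda(1/2)-\Lambda(3/4)}{1/4}\le32b\delta=1.\qquad∎
$$

### B.4 Proof of Theorem 3.3

**Reduction to smooth functions.** Add $\eta\sqrt{1+\rho(x_0,\cdot)^2}$ to each of $U,U',\phi$, and approximate within $\eta$ by Lemma A.3. Add $2\eta$ to the approximation of $U'$ to preserve the order.

Geodesics extend indefinitely, so a convex function within bounded distance of an $L$-Lipschitz function is itself $L$-Lipschitz. The approximation of $\phi$ is therefore $(\epsilon+\eta)$-Lipschitz, and we multiply it by $\epsilon/(\epsilon+\eta)$. Lemma A.1 lets us send $\eta\to0$. We may thus assume that all three functions are smooth.

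**Reduction to densities.** Put $h=U'-U\ge0$ and $U_s=U+sh$, which is convex for $s\in[0,1]$. When $a$ has a unique leader, the $s$-derivative of its envelope is the value of $h$ at that leader. All leaders lie in one compact set, so we may differentiate under the integrals. Lemma B.1 gives
$$
\frac{d}{ds}S(U_s-\phi)\le\int h(y)\,\mathbb E_{\tau\in\mathcal T}\,p_\tau(y)\,dy,\qquad
\frac{d}{ds}\tilde S(U_s)=\int h(y)\,\mathbb E_{\tau'\in\tilde{\mathcal T}}\,\tilde p_{\tau'}(y)\,dy.
$$
Here $V=U_s-\phi+\langle\tau,z\rangle$, the function $V'=U_s+\langle\tau',z\rangle$ is convex, and
$$
p_\tau=\frac{e^{-\beta V}}{Z_1(V,\beta)}\,D_1\Big(\frac{\nabla V}\gamma,\frac{\nabla^2V}\gamma,\beta\Big),\qquad
\tilde p_{\tau'}=\frac{e^{-\tilde\beta V'}}{Z_3(V',\tilde\beta)}\,D_3\Big(\frac{\nabla V'}\gamma,\frac{\nabla^2V'}\gamma,\tilde\beta\Big).
$$
It suffices to prove $\mathbb E\,p_\tau(y)\le C\,\mathbb E\,\tilde p_{\tau'}(y)$ for each fixed $s$ and $y$.

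**Matching the parameters.** Apply Section B.3 to $U_s$. Let $\tau_0$ minimize $\tau\mapsto B_\tau(y)$ over $\tilde{\mathcal T}$, and take $\tau_1$ from Lemma B.3. Match each $\tau\in\mathcal T$ with
$$
\tau'=\frac{\tau+\delta\tau_1}{1+\delta}.
$$
Then $|\tau'-\nu|\le\gamma/4+\delta\gamma$, so $\tau'\in\tilde{\mathcal T}$. Note that $\tau_1$ does not depend on $\tau$.

**The Jacobian factors.** We have $|\nabla V-\nabla V'|\le\epsilon+|\tau-\tau'|\le2\delta\gamma$. Moreover,
$$
(1+\delta)V'-V=\phi+\delta\big(U_s+\langle\tau_1,z\rangle\big)
$$
is convex, so $\nabla^2V\preceq(1+\delta)\nabla^2V'$. By Lemma B.2, the factor $D_1$ in $p_\tau(y)$ is at most $C$ times the factor $D_3$ in $\tilde p_{\tau'}(y)$.

**The weights.** Write $B=B_{\tau'}=V'-\min V'$. Lemma B.3 and $B_{\tau_0}(y)\le B(y)$ give, for all $x$,
$$
V(x)-V(y)\le(1+\delta)B(x)-(1-\delta)B(y)+\delta\gamma.
$$
Add the inequality $\gamma\theta_1(\rho(a,x))\le(1+\delta)\gamma\theta_3(\rho(a,x))$ and minimize over $x$:
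$$
E_1V(a)-V(y)\le(1+\delta)E_3B(a)-(1-\delta)B(y)+\delta\gamma.
$$
Multiply by $-\beta$, exponentiate and integrate over $a$. With Lemma B.4, this yields
$$
\frac{e^{-\beta V(y)}}{Z_1(V,\beta)}\le e^{b\delta}\,\frac{e^{-\tilde\beta B(y)}}{Z_3(B,(1+\delta)\beta)}\le e^2\,\frac{e^{-\tilde\beta V'(y)}}{Z_3(V',\tilde\beta)}.
$$

**Conclusion.** We have shown that $p_\tau(y)\le C\,\tilde p_{\tau'}(y)$. The affine map $\tau\mapsto\tau'$ has determinant $(1+\delta)^{-k}$, and the volumes of $\tilde{\mathcal T}$ and $\mathcal T$ have ratio $(1+4\delta)^k$. Averaging over $\tau$ therefore costs a further factor of at most $e^{5k\delta}\le e$. Integrating over $y$ and $s$ completes the proof. ∎

## Appendix C. Competitive Analysis

### C.1 Proof of Theorem 3.4

Write $U_t=8W_t$. The set $\mathcal F$ is convex, and it is compact for locally uniform convergence by the Arzelà–Ascoli theorem. By Lemma A.1, $\Phi_t$ is well defined and $\epsilon$-Lipschitz. Taking $\phi=0$ shows that $\Phi_t\ge S(U_t)$, so the minimum defining $x_t$ is attained.

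Let $c_t=\rho(x_{t-1},x_t)+f_t(x_t)$. For $\phi\in\mathcal F$, define
$$
\phi^\flat(y)=\inf_x\{\epsilon\rho(y,x)+\epsilon f_t(x)+\phi(x)\}.
$$
This function is convex and $\epsilon$-Lipschitz, with $\phi\le\phi^\flat\le\phi+\epsilon f_t$. Since $S$ is concave, Lemma A.2 gives
$$
\epsilon c_t+\Phi_t(x_t)=\max_{\phi\in\mathcal F}\big\{\phi^\flat(x_{t-1})+S(U_t-\phi)\big\}.\tag{8}
$$

By (2), $U_t-\phi\le U_{t-1}+16f_t-\phi^\flat$. Monotonicity of $S$, Theorem 3.3 and concavity of $\tilde S$ now give
$$
\begin{aligned}
S(U_t-\phi)-S(U_{t-1}-\phi^\flat)&\le C\big[\tilde S(U_{t-1}+16f_t)-\tilde S(U_{t-1})\big]\\
&\le2C\big[\tilde S(U_{t-1}+8f_t)-\tilde S(U_{t-1})\big].
\end{aligned}
$$
For every $8$-Lipschitz $\psi$, the definition of $W_t$ implies $\min(U_t+\psi)=\min(U_{t-1}+8f_t+\psi)$. Applying this to the perturbations shows that $\tilde S(U_{t-1}+8f_t)=\tilde S(U_t)$.

The expression defining $\Phi_{t-1}$ is unchanged when a constant is added to its test function. Hence $\phi^\flat(x_{t-1})+S(U_{t-1}-\phi^\flat)\le\Phi_{t-1}(x_{t-1})$, and (8) becomes
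$$
\epsilon c_t+\Phi_t(x_t)\le\Phi_{t-1}(x_{t-1})+2C\big[\tilde S(U_t)-\tilde S(U_{t-1})\big].
$$

For $U_0-\phi$ with $\phi\in\mathcal F$, every leader equals $x_0$ by Lemma A.1. Thus
$$
\Phi_0(x_0)=S(U_0)\le S(U_T)\le\Phi_T(x_T).
$$
By (2), $\tilde S(U_T)-\tilde S(U_0)\le16\,\mathrm{OPT}$. Summing over $t$,
$$
\sum_{t=1}^Tc_t\le\frac{32C}\epsilon\,\mathrm{OPT}=O(d/\gamma)\,\mathrm{OPT}.\qquad∎
$$

### C.2 Proof of Theorem 3.9

We turn a $c$-competitive algorithm on $\mathcal M$ into a $c$-competitive algorithm for convex bodies in $T_{x_0}\mathcal M=\mathbb R^d$. Write $\exp=\exp_{x_0}$. For a closed convex set $K_t\subseteq\mathbb R^d$ with support function $h_t$, and for $\eta>0$, put
$$
f_t^\eta(x)=2\max\Big\{0,\ \sup_{|v|=1}\big[\rho(\exp(-v),x)-1-\eta h_t(v)\big]\Big\}.
$$
This is finite and convex on $\mathcal M$. By Taylor expansion, locally uniformly as $\eta\to0$,
$$
\eta^{-1}f_t^\eta(\exp\eta w)\to2\operatorname{dist}(w,K_t),\qquad\eta^{-1}\rho(\exp\eta w,\exp\eta w')\to|w-w'|.
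$$
So the offline cost for $(f_t^\eta)$ is at most $\eta(\mathrm{OPT}_E+o(1))$, where $\mathrm{OPT}_E$ is the optimal cost of chasing $(K_t)$ from the origin.

Write the algorithm's responses as $\exp(\eta w_t^\eta)$. Competitiveness bounds each $w_t^\eta$ as $\eta\to0$. Fix in advance a nonprincipal ultrafilter on $\{1,\frac12,\frac13,\dots\}$, and let $w_t$ be the limit of $w_t^\eta$ along it. Then $w_t$ depends only on $K_1,\dots,K_t$, and
$$
\sum_t\big[\,|w_t-w_{t-1}|+2\operatorname{dist}(w_t,K_t)\big]\le c\,\mathrm{OPT}_E.
$$
Projecting $w_t$ onto $K_t$ gives the Euclidean algorithm. Christianson's theorem forces $c=\Omega(d)$. ∎

## Appendix D. Geometry of Specific Manifolds

Assumption 3.1 passes to products, so it remains to verify Assumption 3.2.

### D.1 Vector-Valued Distances

For each base point $p$, we construct a map $z_p:\mathcal M\to\mathbb R^k$ such that $z_p(x)$ is $1$-Lipschitz in each of $p$ and $x$. For a dense set of geodesic segments $c$, the curve $\zeta=z_p\circ c$ will be smooth and satisfy
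$$
\langle\nu,\zeta''\rangle\ge\gamma\max\big\{|\zeta''|,\ |\dot c|^2-|\zeta'|^2\big\}.\tag{9}
$$

**Negatively curved factors.** Take $z_p=\rho(p,\cdot)$ and $\nu_i=1$. For segments avoiding $p$, Hessian comparison gives (9) with $\gamma_i$.

**Symmetric factors.** Let $\mathfrak a$ be a maximal flat. View the roots as vectors $\alpha\in\mathfrak a$, so that the sectional curvature of a unit vector $u\in\mathfrak a$ with the root space of $\alpha$ is $-\langle\alpha,u\rangle^2$. The minimum sectional curvature is $-\max_\alpha|\alpha|^2$, so $|\alpha|\le1$.

Let $z_p(x)$ be the Cartan projection of $\exp_p^{-1}x$ to the closed positive chamber. We use the polar decomposition of a symmetric space (Helgason, 1978). Outside a finite union of submanifolds of codimension at least $2$, the map $z_p$ is smooth and the metric has the form
$$
|dz_p|^2+\sum_{\alpha>0}\sinh^2\langle\alpha,z_p\rangle\,\sigma_\alpha,
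$$
where the angular forms $\sigma_\alpha$ do not depend on $z_p$. A dense set of segments avoids the exceptional set.

This formula shows that $z_p(x)$ is $1$-Lipschitz in $x$. Exchanging $p$ and $x$ changes it by a fixed linear isometry, so it is also $1$-Lipschitz in $p$.

The Hessian of $\langle\tau,z_p\rangle$ is half the derivative of the metric in the direction $\tau$. Writing $\dot c_\alpha$ for the root components of the velocity, we get
$$
\zeta''=\sum_{\alpha>0}\coth\langle\alpha,\zeta\rangle\,|\dot c_\alpha|^2\,\alpha,\qquad|\dot c|^2-|\zeta'|^2=\sum_{\alpha>0}|\dot c_\alpha|^2.
$$
Let $\nu_i$ attain the maximum defining $\gamma_i$. Then (9) follows from $\langle\nu_i,\alpha\rangle\ge\gamma_i$, $|\alpha|\le1$ and $\coth\ge1$.

**Products.** Use $x-p$ on the Euclidean factor and concatenate the maps. Set
$$
\nu=\big(0,\ \gamma\nu_1/\gamma_1,\ \dots,\ \gamma\nu_q/\gamma_q\big),
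$$
which is a unit vector. Summing the inequalities for the factors gives (9).

### D.2 Proof of Theorem 3.7

By (9) and continuity, $\langle\tau,z_p\rangle$ is convex whenever $|\tau-\nu|\le\gamma$. For a unit-speed segment of length $L$ satisfying (9), put
$$
\Gamma_p=\gamma^{-1}\big\langle\nu,\zeta(0)+\zeta(L)-2\zeta(L/2)\big\rangle=\gamma^{-1}\int_0^L\min\{t,L-t\}\,\langle\nu,\zeta''(t)\rangle\,dt.
$$

Suppose first that $|\zeta'|<\frac12$ throughout $[L/4,3L/4]$. Then (9) gives $\Gamma_p\ge3L^2/32$, so $L\le1+11\Gamma_p$.

Otherwise choose $t_0$ in that interval with $|\zeta'(t_0)|\ge\frac12$. Taylor's formula gives
$$
\zeta(L)-\zeta(0)=L\zeta'(t_0)+\int_{t_0}^L(L-t)\,\zeta''\,dt-\int_0^{t_0}t\,\zeta''\,dt.
$$
Both weights are at most $3\min\{t,L-t\}$. By (9), $L\le2|\zeta(L)-\zeta(0)|+6\Gamma_p$.

Combining the two cases and using continuity, all $x,y$ satisfy
$$
\rho(x,y)\le1+2|z_p(x)-z_p(y)|+11\Gamma_p.\tag{10}
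$$

To obtain a smooth map, set $z=\int z_p\,\chi(p)\,dp$, where $\chi$ is a smooth probability density supported within $\frac12$ of $x_0$. To see that $z$ is smooth, substitute $p=\exp_xw$. Use a local orthonormal frame that respects the factors and is induced by isometries on the symmetric ones. In this frame $z_p(x)$ depends only on $w$, while $\chi(\exp_xw)$ and the Jacobian are smooth in $x$.

Averaging preserves the Lipschitz bound and convexity, and $|z-z_p|\le1$ on the support of $\chi$. Averaging (10) therefore gives, with $o$ the midpoint of $x$ and $y$,
$$
\rho(x,y)\le5+2|z(x)-z(y)|+\frac{11}\gamma\big\langle\nu,z(x)+z(y)-2z(o)\big\rangle.
$$
This implies Assumption 3.2(2). ∎

### D.3 Proof of Corollary 3.8

After rescaling, every nonflat symmetric Hadamard manifold falls under Theorem 3.7. Euclidean space satisfies Assumption 3.2 with $z$ the identity and $\gamma=1$. Theorem 3.4 gives a finite ratio in both cases.

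For an irreducible space, scale the longest root to length $1$. There are finitely many exceptional root systems, and each gives $\gamma=\Omega(1)$. In standard coordinates, the positive roots of a classical system are among $e_i\pm e_l$ for $i<l$, $e_i$ and $2e_i$, in at most $r+1$ coordinates.

Each of these roots has length at most $2$. Each has inner product at least $1$ with the vector of consecutive integers decreasing to $1$, whose length is $O(r^{3/2})$. Projecting this vector onto the span of the roots and normalizing gives $1/\gamma=O(r^{3/2})$. A Euclidean factor does not change $\gamma$.

Finally, positive definite matrices form the product $\mathbb R\times\mathrm{SL}_n(\mathbb R)/\mathrm{SO}(n)$. Its dimension is $n(n+1)/2$ and its irreducible factor has rank $n-1$. Hence $d/\gamma=O(n^{7/2})$. ∎
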